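# Exponentially Long Communication Phases in Repeated Network Games with Several Liars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players sit at the nodes of a network, observe their neighbors' actions, and can send a real number to any subset of their neighbors at every stage. At most $k$ of them lie at each stage, and the liars may change over time. Benso proposed a communication phase of quadratic length for $k=1$ and conjectured that it extends to $k$ liars on $2k$-connected networks. We characterize the $2k$-connected networks on which some protocol lets every player learn every action. For large $n$ and $k=\lfloor n/9\rfloor$, we construct such a network with $n$ players on which every protocol needs $2^{\Omega(n)}$ stages, even to keep its error probability below $1/2$. This is the worst possible order: on a $2k$-connected network, $2^{7n}$ stages suffice whenever any number does. With $k$ part of the input, deciding whether a protocol exists is PSPACE-complete.

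**Keywords:** Repeated games, Networks, Reliable communication, Lower bounds.

**JEL Codes:** C72, C73, D83

## Introduction

When monitoring is local, news of a deviation must cross the network before distant players can punish it. Benso [1] therefore inserts a communication phase into the strategies of Fudenberg and Maskin [5]. It is designed for 2-connected networks and one liar per stage, and it lasts $1+(n'-3)(2n'-3)$ stages, where $n'$ is the length of a longest cycle. He conjectures that the construction extends to $k$ deviations per stage on $2k$-connected networks, and he asks for efficient protocols in that setting.

We determine how far such an extension can go. As in [1], every player can send a real number to any subset of her neighbors at every stage. We obtain three results for $2k$-connected networks.

First, a reliable protocol exists if and only if a certain combinatorial quantity of the network is finite. For every $k$ there are networks where it is infinite, so the conjectured condition is not sufficient for reliable communication.

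Second, and this is our main result, communication can be possible and yet require exponentially many stages. Over all $k$ and all $2k$-connected networks with $n$ players that admit a protocol, the largest optimal length is $2^{\Theta(n)}$. The lower bound uses $k$ proportional to $n$.

Third, with $k$ part of the input, it is PSPACE-complete to decide whether a protocol exists. Unless P = PSPACE, the conjecture therefore has no exact correction that can be checked in polynomial time.

The reason is a race. To keep an action hidden behind a cut of $2k$ players, the liars must imitate what they would have said had a different action been played. For this they must exchange information among themselves at least as fast as honest players can carry it between them. This puts deadlines on who lies when. We build networks in which meeting all the deadlines amounts to running a binary counter, so that the liars are caught only when it overflows.

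**Related literature.** The closest work is [1] and its predecessor by Laclau, Renou and Venel [8], who treat one changing liar and a single receiver, also with a quadratic bound. Our definition of a deviation is theirs, with $k$ in place of one. In [8] the message sets are part of the design, so a link can be left mute. Here, as in [1], every link can carry a real number. Renault and Tomala [13] identified the role of 2-connectedness in Nash folk theorems with local monitoring.

For a fixed set of liars, reliable transmission by local broadcast is studied by Franklin and Wright [4] and by Renault and Tomala [14]. Moving adversaries appear in Ostrovsky and Yung [11]. For perfectly reliable transmission over private links, mobility does not change which networks are feasible, and Patra et al. [12] give tight bounds on the number of rounds. Time-respecting paths are used in [10] to characterize reliability on networks whose links change.

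We borrow several techniques. Comparing two plays across a cut is classical [2, 3]. The use of broadcast keys comes from [4], and our tags are standard one-time authentication codes [15]. Making messages verifiable, so that they cannot carry hidden information, is an idea from [9]. Ho and Ouaknine [6] proved PSPACE-completeness for a different problem with recurring deadlines. To our knowledge, the characterization, the exponential bounds and the completeness result are new.

Section 1 gives the model and Section 2 the results. Section 3 constructs the protocol and the networks, and Section 4 states their properties. Section 5 derives the theorems. The lemmas are proved in the appendices.

## 1 The model

We isolate the communication phase of the repeated game. The data are:

- a set $N$ of $n$ players and an undirected graph $G=(N,E)$, in which $\mathcal N_i$ is the set of neighbors of $i$;
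- finite action sets $A_i$ with $|A_i|\ge2$, and $A=\prod_i A_i$;
- an integer $k\ge1$.

We assume throughout that $G$ is *$2k$-connected*: $n>2k$, and deleting fewer than $2k$ vertices leaves a connected graph. In particular every degree is at least $2k$.

A profile $a\in A$ is played, and player $i$ observes $a_j$ for $j\in\mathcal N_i\cup\{i\}$. Communication then starts. At each stage $t=1,\dots,T$, the players speak simultaneously. Player $i$ sends a message in $[0,1]$ to each nonempty *audience* $S\subseteq\mathcal N_i$, and all members of $S$ receive that same message.

A player's *history* consists of the actions she observed and the messages she has sent or received, labeled by stage, sender and audience. She observes nothing else. This corresponds to [1] when actions stay on the equilibrium path during the phase and payoffs reveal nothing further. All maps are Borel. By the Borel isomorphism theorem, one message can encode any finite list of real numbers.

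A *protocol* of length $T$ consists of a profile $\varphi=(\varphi_i^t)$ of behavior strategies and, for each player, a decoding rule from her final histories to $A$. A *$k$-deviation* is a profile $\tilde\varphi$ of behavior strategies, together with sets $F_1,\dots,F_T$ of at most $k$ players each, such that $\tilde\varphi_i^t=\varphi_i^t$ whenever $i\notin F_t$. The members of $F_t$ are the *liars* of stage $t$. A liar acts on her own history, so liars share information only by sending it along links.

**Definition 1.** The *error* of a protocol is the supremum, over profiles $a$, $k$-deviations and players, of the probability that the player does not decode $a$. We write $L_k(G)$ for the least length of a protocol with error zero, and set $L_k(G)=\infty$ if there is none.

Our lower bounds use only two profiles, which differ in one player's action. They therefore also apply to the easier task of learning whether a given player has deviated.

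## 2 The main results

A *region* is a component $W$ of $G-X$, where $X$ is a set of $2k$ vertices whose removal disconnects $G$. By $2k$-connectedness, every vertex of $X$ has a neighbor in every component of $G-X$. Thus $W$ determines $X$, which we call its *boundary*.

For distinct $x,y\in X$, the *deadline* $d(x,y)$ is the length of a shortest path from $x$ to $y$ whose interior is nonempty and contained in $W$. It satisfies $2\le d(x,y)<n$.

Given sets $F_t\subseteq X$, an *$F$-chain from $(x,t)$ to $(y,\tau)$* is a walk $x=x_0,\dots,x_j=y$ in the induced graph $G[X]$, together with stages
$$t\le t_0<\dots<t_{j-1}<\tau\qquad\text{such that } x_i\in F_{t_i}\text{ for all } i<j .$$
It is a route along which liars can pass information from $x$ to $y$.

A *schedule* of length $T$ is a map $w:X\times\{1,\dots,T\}\to\{0,1\}$ that takes each value exactly $k$ times at each stage. Put $F^b_t=\{x:w(x,t)=b\}$. One should think of two possible actions, $0$ and $1$, and of $F_t^b$ as the liars of stage $t$ when the true action is $b$.

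**Definition 2.** A schedule is a *cover-up* for $W$ if, for all distinct $x,y\in X$ and all $\tau$ with $d(x,y)<\tau\le T$,
$$\text{there is an }F^{b}\text{-chain from }(x,\tau-d(x,y))\text{ to }(y,\tau),\quad\text{where } b=w(y,\tau). \tag{1}$$
Let $\Lambda(W)$ be the supremum of the lengths of cover-ups for $W$. Let $\Lambda_k(G)$ be the maximum of $\Lambda(W)$ over all regions, or $0$ if there is no region.

The restriction of a cover-up to consecutive stages is again a cover-up, and so is $1-w$. Let $\rho$ be the number of ordered pairs of distinct regions with the same boundary, or $1$ if there is no region. Then $\rho\le n2^n$.

**Theorem 1.** *For every $2k$-connected network,*
$$\Lambda_k(G)\le L_k(G)\le n\rho\,(\Lambda_k(G)+2).$$
*In particular, a protocol with error zero exists if and only if $\Lambda_k(G)<\infty$. Moreover, every protocol of length $T$ with $1\le T\le\Lambda_k(G)$ has error at least $1/2$.*

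**Theorem 2.**

1. *There is $c>0$ such that, for every sufficiently large $k$ and every $n\ge9k$, some $2k$-connected network with $n$ players has $L_k(G)<\infty$, while every protocol of length at most $2^{ck}$ on it has error at least $1/2$.*
2. *Every $2k$-connected network with $n$ players and $L_k(G)<\infty$ has $L_k(G)\le2^{7n}$.*

For $k=\lfloor n/9\rfloor$, the two parts agree up to the constant in the exponent.

**Theorem 3.** *Given $k$ and a $2k$-connected network $G$, deciding whether $L_k(G)<\infty$ is PSPACE-complete.*

## 3 The protocol and the networks

### *The protocol*

Suppose that $\Lambda=\Lambda_k(G)$ is finite. The protocol has $n$ *rounds*. Each round has one *session* for each ordered pair $(W,W')$ of distinct regions with a common boundary $X$. Number the stages of a session $0,1,\dots,\Lambda+1$. Let $\theta_i\in[0,1]$ be an injective code of player $i$'s history at the start of the session. Two tasks run in parallel.

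- **Repetition of histories.** At every stage, each player $i$ sends $\theta_i$ privately to each neighbor.

- **Tests.** Fix a neighbor $o_x\in W'$ of each $x\in X$. For each ordered pair of distinct $x,y\in X$, fix a path $x,p_1,\dots,p_{d-1},y$ through $W$ of length $d=d(x,y)$. For every $t\ge1$ with $t+d\le\Lambda+1$, the test $(x,y,t)$ runs as follows.
  - At stage $t-1$, player $o_x$ draws a fresh *key* $(\alpha,\beta)$ uniformly from $[0,1]^2$ and sends it privately to $x$.
  - At stage $t$, player $x$ repeats the key to the audience $\{o_x,p_1\}$.
  - From the key she heard, $p_1$ computes the *tag* $(\theta_{p_1},\alpha+\beta\theta_{p_1})$. The tag is passed privately along the path, with $p_j$ sending at stage $t+j$.
  - At stage $t+d$, player $y$ reports the tag privately to $o_y$.

Each item occupies its own slot in the message to the relevant audience. An audience with no item is sent $0$. If $G$ has no region, each round consists of one session without tests. The total length is $n\rho(\Lambda+2)$. The decoding rules are defined in Appendix B.

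### *The formula*

Let $\Phi(U,V)$ be a formula in conjunctive normal form (CNF), with $h$ clauses, in variables $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$. It defines a directed graph on $\{0,1\}^m$, with an arc from $U$ to $V$ when $\Phi(U,V)$ holds. Let $\ell(\Phi)$ be the supremum of the number of arcs in a walk of this graph.

Introduce further variables $\kappa_1,\kappa_2$, then $\mu_j,\nu_j$ for $j=1,2,3$, and $u_i',v_i'$ for $i\le m$. Write $\oplus$ for addition modulo 2. Let $\Psi$ be a CNF with $O(m+h)$ clauses expressing the following:

- (i) $\nu_j=\mu_j$ for each $j$, and $\kappa_1\oplus\kappa_2=\mu_1\oplus\mu_2\oplus\mu_3$;
- (ii) $u_i'=u_i\oplus\kappa_1$ and $v_i'=v_i\oplus\kappa_2$ for each $i$;
- (iii) $\Phi(U,V)$ holds if $\kappa_1=\kappa_2=0$, and $U=V$ otherwise.

For the first part of (iii), append $\kappa_1\vee\kappa_2$ to each clause of $\Phi$. The remaining conditions split into $O(m)$ relations on at most five variables each. We also include the clause $z\vee\bar z$ for every variable $z$. Apart from that clause, $\nu_j$ occurs only in $\mu_j\vee\bar\nu_j$ and $\bar\mu_j\vee\nu_j$.

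Call a binary sequence *slow* if it never changes at two consecutive steps. A *run* is a finite sequence of satisfying assignments of $\Psi$ in which every variable is slow and, wherever both sides are defined,
$$\kappa_j(t+2)\ne\kappa_j(t),\qquad \mu_j(t+3)\ne\mu_j(t). \tag{2}$$

### *The network*

We first define a set $X$ and the links inside it. There are four kinds of vertices.

- **Literals.** There are two vertices $z,\bar z$ for each variable $z$ of $\Psi$.

- **Guards.** For each clause there is a pair of vertices of *type $P$*, both adjacent to the literals of that clause. For each variable $z$ there is a pair of vertices of *type $Q$*, both adjacent to $z$ and $\bar z$.

  Call the guard pairs and the three pairs $\{\mu_j,\nu_j\}$ *special*. They are pairwise disjoint. List them as $\{x_f,y_f\}$ for $f=1,\dots,M$.

- **Relays.** There are $M+2$ pairs $R_0,\dots,R_{M+1}$. Each relay is adjacent to all other vertices of $X$, with the following exceptions. The members of $R_0$ miss every $y_f$. Those of $R_{M+1}$ miss every $x_f$. For $1\le f\le M$, those of $R_f$ miss $y_f$ and every $x_g$ with $g\ne f$.

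- **Ballast.** Let $k_0=O(m+h)$ be the number of vertices so far, and take any $k\ge k_0+2$. Add vertices of types $P$ and $Q$, adjacent within $X$ only to relays, until $|P|=|Q|$ and $|X|=2k$. Here $P$ and $Q$ denote the sets of all vertices of each type. This is possible because literals and relays come in pairs. Note that $|P|+|Q|>k$ and $|P|\ge3$.

The links inside $X$ have three properties.

- **(A)** The common neighbors in $X$ of a guard pair are exactly the literals attached to it. The vertices $\mu_j$ and $\nu_j$ are not adjacent and have no common neighbor in $X$.
- **(B)** If $x\ne y$ and $\{x,y\}$ is not special, both members of some relay pair are common neighbors of $x$ and $y$.
- **(C)** A vertex that is not a relay has at most $k-2$ neighbors in $X$.

Properties (A) and (C) are immediate. For (B), use $R_0$ for $\{x_f,x_g\}$, use $R_{M+1}$ for $\{y_f,y_g\}$, and use $R_f$ for $\{x_f,y_g\}$. A vertex in no special pair is adjacent to all relay pairs except possibly its own, while every vertex is adjacent to both members of at least two relay pairs. This covers the remaining cases.

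Partition $X$ into *blocks*: $P$, $Q$, $\{\kappa_1,\bar\kappa_1\}$, $\{\kappa_2,\bar\kappa_2\}$, and singletons. There are at most $k_0$ blocks, and no block contains a link. Given $n\ge9k$, complete the network $G_\Phi$ as follows.

- Add a clique $O$ of $2k+1$ vertices, each adjacent to all of $X$.
- For each block $B$, add $|B|+1$ *connectors*, each adjacent to all of $B$. For each $j$, link one connector of $\{\mu_j\}$ to one connector of $\{\nu_j\}$.
- Let the remaining players form a clique $K$, each adjacent to all connectors. At most $7k-1$ players were used before, so $|K|\ge2k+1$.

Let $W_\Phi$ consist of $K$ and the connectors. The deadlines through $W_\Phi$ are
$$d(x,y)=\begin{cases}2&\text{if $x$ and $y$ are in the same block,}\\ 3&\text{if }\{x,y\}=\{\mu_j,\nu_j\}\text{ for some } j,\\ 4&\text{otherwise.}\end{cases} \tag{3}$$

## 4 Properties

The first two lemmas show that cover-ups are exactly what obstructs communication.

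**Lemma 1.** *Let $W$ be a region with boundary $X$ and with a cover-up of length $T$. Let $a^0,a^1$ be distinct profiles that differ only in the action of a player $s\in W$, and let $r\notin W\cup X$. For every protocol of length $T$, there are $b\in\{0,1\}$ and a $k$-deviation under which, when $a^b$ is played, $r$ decodes incorrectly with probability at least $1/2$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $\Lambda_k(G)<\infty$, there are decoding rules with which the protocol of Section 3 has error zero.*

*Proof.* See Appendix B. ∎

The next lemma shows that the cover-up condition can be checked on windows described by $O(n)$ bits.

**Lemma 3.** *Let $q=\lfloor 3n/(2k)\rfloor+1$. A schedule of length greater than $q$ is a cover-up if and only if its restriction to every $q+1$ consecutive stages is a cover-up.*

*Proof.* See Appendix C. ∎

The last two lemmas show that cover-ups in $G_\Phi$ follow the walks of $\Phi$.

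**Lemma 4.** *Every run has length at most $4\ell(\Phi)+3$. Every walk with $j\ge1$ arcs gives a run of length $4j$.*

*Proof.* See Appendix D. ∎

**Lemma 5.** *The network $G_\Phi$ is $2k$-connected, its only regions are $W_\Phi$ and $O$, and*
$$4\ell(\Phi)\le\Lambda_k(G_\Phi)\le4\ell(\Phi)+6 .$$

*Proof.* See Appendix E. ∎

**Example 1.** Delete one link $\{s,r\}$ from the complete graph on $2k+2$ players. The result is $2k$-connected. The region $\{s\}$ has a clique as its boundary, and all its deadlines equal 2. Split the boundary into two halves and exchange their values at every stage. Each $x$ then takes the value $w(y,\tau)$ at stage $\tau-2$ or $\tau-1$, so a chain with one link satisfies (1).

Hence $\Lambda_k=\infty$, and no protocol reliably tells $r$ whether $s$ deviated. This includes $k=1$. On this four-player network, the guarantees of [1, Lemma 1 and Proposition 1] cannot both hold against liars who pass information to each other.

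## 5 Proof of the main results

*Proof of Theorem 1.* If $1\le T\le\Lambda_k(G)$, some region has a cover-up of length $T$, and Lemma 1 gives error at least $1/2$. A shorter protocol can always be padded with idle stages, so $L_k(G)\ge\Lambda_k(G)$. The upper bound is Lemma 2. ∎

*Proof of Theorem 2.* For part 1, let $\Phi$ express
$$v_1\ne u_1,\qquad u_{i+1}\oplus v_{i+1}=u_i\wedge\bar v_i\quad(1\le i<m),\qquad \bar u_m\vee v_m .$$
These conditions say that $V=U+1$ in binary, without overflow. They take $O(m)$ clauses, and $\ell(\Phi)=2^m-1$. Thus $k_0+2\le Cm$ for an absolute constant $C$. Given a large $k$ and $n\ge9k$, choose $m=\lfloor k/C\rfloor$. Lemma 5 gives
$$4(2^m-1)\le\Lambda_k(G_\Phi)<\infty,$$
and Theorem 1 yields the claim.

For part 2, fix a region $W$. Define its *window graph* as follows. The nodes are the schedules of length $q$. Each cover-up of length $q+1$ gives an arc from its first $q$ stages to its last $q$ stages. By Lemma 3, cover-ups of length $T>q$ correspond to walks with $T-q$ arcs. Hence $\Lambda(W)<\infty$ if and only if the window graph has no cycle.

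The window graph has at most $2^{2kq}$ nodes, and $2kq\le3n+2k\le4n-1$. A finite $\Lambda(W)$ is therefore less than $2^{4n-1}+q\le2^{4n}$. By Theorem 1, a finite $L_k(G)$ is at most $n^22^n(2^{4n}+1)\le2^{7n}$. ∎

*Proof of Theorem 3.* We have $L_k(G)=\infty$ if and only if the window graph of some region has a cycle. A node takes fewer than $4n$ bits. An arc can be checked in polynomial time, because the existence of a chain is a reachability question on pairs (vertex, stage). We can thus guess the region and then the cycle, one node at a time, in polynomial space. By Savitch's theorem the problem is in PSPACE.

For hardness, take a deterministic polynomial-space machine and an input. Let $2^p$ exceed the number of configurations, with $p$ polynomial in the input length. Consider the directed graph on pairs (configuration, counter), with the counter in $\{0,\dots,2^p-1\}$, and with two kinds of arcs:

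- from a non-halting configuration, move to its successor and increase the counter by one, if the counter is not maximal;
- from an accepting configuration, move to the initial configuration with counter $0$.

Every cycle uses an arc of the second kind, so there is a cycle if and only if the machine accepts.

The arc relation is computed by a circuit of polynomial size. Introduce one variable for each gate and add these variables to $U$, leaving their counterparts in $V$ unconstrained. This gives, in polynomial time, a CNF $\Phi$ with $\ell(\Phi)=\infty$ if and only if the machine accepts. Take $k=k_0+2$ and $n=9k$. By Lemma 5 and Theorem 1, $L_k(G_\Phi)<\infty$ if and only if the machine does not accept. Since PSPACE is closed under complement, the proof is complete. ∎

## Concluding remarks and open problems

Our bounds concern the communication phase, and do not assert that a folk theorem fails. They do limit strategies built as in [1], where actions stay on the equilibrium path for the $L$ stages of that phase. With payoffs in $[0,1]$ and discount factor $\delta$, such a strategy deters a one-stage gain $g>0$ only if $(1-\delta)g\le\delta^{L+1}$. Consider the networks of Theorem 2 with $k=\lfloor n/9\rfloor$, and fix $g$. A phase that is reliable against $k$ liars per stage then forces $1-\delta\le2^{-\Omega(n)}$.

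The optimal length is not monotone in the set of links. Adding one link between $K$ and $O$ in $G_\Phi$ leaves no region, so Theorem 1 gives $L_k\le2n$. Deleting all links inside $X$ leaves the same two regions, each with $\Lambda=2$, so $L_k\le8n$. The delay thus comes from links that the liars can use and that the designer cannot close.

Theorem 2 lets $k$ grow with $n$. We do not know the worst-case order of $L_k$ as a function of $n$ for fixed $k\ge2$. Networks of connectivity below $2k$ are also outside Theorem 1. There the liars can control a cut without using their whole budget, and the spare liars may act elsewhere.

## References

[1] A. Benso. A folk theorem for indefinitely repeated network games. arXiv:2507.10148, 2025.

[2] D. Dolev, C. Dwork, O. Waarts and M. Yung. Perfectly secure message transmission. *Journal of the ACM* 40, 1993.

[3] M. Fischer, N. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1, 1986.

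[4] M. Franklin and R. Wright. Secure communication in minimal connectivity models. *Journal of Cryptology* 13, 2000.

[5] D. Fudenberg and E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54, 1986.

[6] H.-M. Ho and J. Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. *FoSSaCS*, 2015.

[7] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] M. Laclau, L. Renou and X. Venel. Communication on networks and strong reliability. *Journal of Economic Theory*, 2024. We follow the earlier version, Robust communication on networks, arXiv:2007.00457.

[9] M. Lepinski, S. Micali and a. shelat. Collusion-free protocols. *STOC*, 2005.

[10] A. Maurer, S. Tixeuil and X. Défago. Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121, 2014.

[11] R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. *PODC*, 1991.

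[12] A. Patra, A. Choudhary, C. Pandu Rangan, K. Srinathan and P. Raghavendra. Perfectly reliable and secure message transmission tolerating mobile adversary. *International Journal of Applied Cryptography* 1, 2009.

[13] J. Renault and T. Tomala. Repeated proximity games. *International Journal of Game Theory* 27, 1998.

[14] J. Renault and T. Tomala. Probabilistic reliability and privacy of communication using multicast in general neighbor networks. *Journal of Cryptology* 21, 2008.

[15] M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* 22, 1981.

## Appendix A. Proof of Lemma 1

Let $w$ be the cover-up and let $O=N\setminus(W\cup X)$. Write each $\varphi_i^t$ as a Borel function of the history and of a fresh uniform random variable, called a *coin*.

Call a message *exposed* if its sender is in $O$ or its audience meets $O$. No link joins $W$ to $O$. Hence a player of $W$ sends no exposed message, and receives exposed messages only from $X$.

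**Step 1: two plays that look the same from $O$.** Take the following independent families:

- coins $\xi^O$ for the players of $O$;
- two families of coins $\xi^0,\xi^1$ for the players of $W\cup X$;
- two families $\eta^0,\eta^1$ of uniform variables $\eta^b_{x,x',t}\in[0,1)$, one for each stage $t$, each $x\in F_t^b$ and each neighbor $x'\in X$ of $x$.

Construct plays $e^0,e^1$, with action profiles $a^0,a^1$, stage by stage.

- Players of $O$ follow the protocol in both plays, with coins $\xi^O$.
- In $e^b$, players of $(W\cup X)\setminus F_t^b$ follow the protocol at stage $t$, with coins $\xi^b$.
- In $e^b$, a player $x\in F_t^b$ sends the same exposed messages as she does in $e^{1-b}$, where she follows the protocol at this stage. She sends $\eta^b_{x,x',t}$ privately to each neighbor $x'\in X$, and $0$ to all remaining audiences.

The players of $O$ do not observe $s$. By induction, all exposed messages and all histories of players of $O$ coincide in the two plays. Player $r$ therefore decodes the same profile in both, and is wrong with probability at least $1/2$ in one of them. By symmetry, suppose that this play is $e^0$.

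It remains to show that $e^0$ is a mixture of plays generated by $k$-deviations.

**Step 2: the liars can learn what they need in time.** For $x\in X$, define recursively a labeled list $J(x,t)$ of exposed messages. It contains those that $x$ sends at stages $\le t$ and those that she receives at stages $<t$. It also contains every list $J(x',t')$ such that $t'<t$ and $x'\in F^0_{t'}$ is a neighbor of $x$. The lists grow with $t$, and an $F^0$-chain from $(x,t)$ to $(y,\tau)$ gives $J(x,t)\subseteq J(y,\tau)$.

*Claim.* If $y\in F_\tau^0$, then the history of $y$ in $e^1$ before stage $\tau$ is a Borel function of $\xi^1$, $\eta^1$ and the entries of $J(y,\tau)$ from stages before $\tau$.

Each message in that history is exposed, or equals $0$ or an entry of $\eta^1$, or was computed by a player of $W\cup X$ who followed the protocol in $e^1$. In the last case, replace the message by its sender's coin and earlier history, and iterate. Suppose that an exposed message $\zeta$ appears in this expansion. Then there is a sequence
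$$(i_1,t_1),\dots,(i_j,t_j)=(y,\tau),\qquad t_1<\dots<t_j,$$
with the following properties:

- player $i_1$ sent or received $\zeta$ before stage $t_1$;
- consecutive players are equal or adjacent;
- every term $(i,t)$ has $i\in W$ or $i\in F_t^0$.

If $i_1\in W$, put the sender of $\zeta$, who is in $X$, and its stage in front of the sequence. In either case, the first term $(x,t)$ with $x\in X$ satisfies $\zeta\in J(x,t)$.

Now consider two successive terms $(x,t)$ and $(x',t')$ among those with players in $X$. We show that $J(x,t)\subseteq J(x',t')$. This is clear if $x=x'$, so assume $x\ne x'$. If no term lies between them, then $x\in F^0_t$ and $x$ is adjacent to $x'$, which suffices. Otherwise the intermediate terms give a walk through $W$, so $t'-t\ge d(x,x')$. Since $x'\in F^0_{t'}$, condition (1) gives an $F^0$-chain from $(x,t)$ to $(x',t')$.

Thus $\zeta\in J(y,\tau)$, which proves the claim.

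**Step 3: the noise carries the lists.** Let $[J]\in[0,1)$ be an injective Borel code of a list $J$, and define
$$\pi_{x,x',t}=\eta^0_{x,x',t}-[J(x,t)]\pmod 1 .$$
The lists of stage $t$ are determined by $\xi^O,\xi^0,\xi^1,\eta^1$ and the entries of $\eta^0$ from earlier stages. By induction on $t$, the entries of $\pi$ are therefore independent uniform variables, independent of $(\xi^O,\xi^0,\xi^1,\eta^1)$. Hence $\omega=(\xi^1,\eta^1,\pi)$ is independent of the coins $(\xi^O,\xi^0)$ used by the honest players in $e^0$.

Fix $\omega$. A player $y\in F^0_\tau$ can then produce her messages in $e^0$ from her own history, as follows.

1. She subtracts the entries of $\pi$ from the private messages of earlier liars and recovers their lists.
2. By the claim, she computes her history in $e^1$, and then her exposed messages of stage $\tau$.
3. She forms $J(y,\tau)$ and sends $\pi_{y,x',\tau}+[J(y,\tau)]$ modulo 1 to each neighbor $x'\in X$.

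Conditionally on $\omega$, the play $e^0$ is thus generated by a $k$-deviation with liar sets $F_t^0$. The error probability of $r$ is at least $1/2$ on average over $\omega$, so it is at least $1/2$ for some fixed $\omega$. ∎

## Appendix B. Proof of Lemma 2

A *play* lists the action profile and all messages. Call it *regular* if there are sets $F_t$ of at most $k$ players for which the following hold.

- **(R1)** At stage $t$, every player outside $F_t$ sends what the protocol prescribes, for some values of her fresh keys.
- **(R2)** Suppose that throughout a session $(W,W')$ all sets $F_t$ lie in the boundary $X$ and all keys are repeated correctly. Let $(x,y,t)$ be a test of that session, with key $(\alpha,\beta)$, such that there is no $F$-chain from $(x,t)$ to $(y,t+d(x,y))$. Then the report of $y$ is not of the form $(\theta',\alpha+\beta\theta')$ with $\theta'\ne\theta_{p_1}$.

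There are finitely many choices of the sets $F_t$, and the keys can be read from the messages. The regular plays therefore form a Borel set.

**Step 1: under any $k$-deviation, the play is almost surely regular.** Use the liar sets of the deviation, so that (R1) holds. For (R2), fix a session whose liars all lie in $X$, and a test for which the chain does not exist.

Consider a modified process in which every tag of this session is computed from the key originally drawn, regardless of what is repeated. With the same coins, it coincides with the true process on the event that all keys are repeated correctly. It is enough to show that the forbidden report has probability zero in the modified process.

Let $Z$ collect the play before the session, the other keys of the session, and the liars' coins. It is independent of $(\alpha,\beta)$ and determines $\theta=\theta_{p_1}$. Put $\gamma=\alpha+\beta\theta$.

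From players outside $X$, the members of $X$ receive only history codes, keys, tags and zeros. All of these are functions of $(Z,\gamma)$, except for the key $(\alpha,\beta)$, which $x$ can first use at stage $t$. From an honest member of $X$ they receive only history codes and zeros.

By induction on $\tau$, the history of a player $x'\in X\setminus\{x\}$ before stage $\tau$ is a function of $(Z,\gamma)$, unless there is an $F$-chain from $(x,t)$ to $(x',\tau)$. In particular, the report $(\theta',\gamma')$ of $y$ is a function of $(Z,\gamma)$. A forbidden report would give
$$\beta=\frac{\gamma'-\gamma}{\theta'-\theta}.$$
Given $Z$, the pair $(\gamma,\beta)$ has a density, so it lies on the graph of a Borel function of $\gamma$ with probability zero. There are finitely many tests, so (R2) holds almost surely.

**Step 2: regular plays with different action profiles give every player different final histories.** Suppose instead that $e^0,e^1$ are regular, with sets $F_t^0,F_t^1$, that they differ in the action of $s$, and that $r$ has the same final history in both.

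At each moment, let $D$ be the set of players whose histories differ in the two plays. This set never shrinks, contains $s$ and her neighbors, and never contains $r$. It is therefore constant throughout one of the $n$ rounds. Fix that round.

Let $X$ be the set of members of $D$ with a neighbor outside $D$. It contains neither $s$ nor $r$ and it separates them, so $|X|\ge2k$.

Each $x\in X$ has different history codes in the two plays. Yet at every stage her neighbor outside $D$ receives the same message from her in both. By (R1), $X\subseteq F_t^0\cup F_t^1$. It follows that $|X|=2k$, and that $F_t^0$ and $F_t^1$ partition $X$ into two sets of size $k$ at every stage of the round.

Let $W$ and $W'$ be the components of $G-X$ containing $s$ and $r$. No link joins $D\setminus X$ to $N\setminus D$, so $W\subseteq D$ and $W'\cap D=\varnothing$.

Consider the session $(W,W')$ of this round. Its stages $1,\dots,\Lambda+1$ define a schedule that is too long to be a cover-up. Hence there are a test $(x,y,t)$ and a value $b$ such that, with $\tau=t+d(x,y)$, we have $y\in F_\tau^b$ and there is no $F^b$-chain from $(x,t)$ to $(y,\tau)$.

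Every key and every repetition of a key belongs to the history of a player of $W'$, so it is the same in both plays. Each repetition is made honestly in one of the plays. All keys are therefore repeated correctly in both.

In $e^{1-b}$, the players of $W$ are honest, and so is $y$ at stage $\tau$. She reports $(\theta',\alpha+\beta\theta')$, where $\theta'$ is the code of $p_1$ in $e^{1-b}$. Since $o_y\notin D$, she makes the same report in $e^b$. Since $p_1\in D$, the code of $p_1$ in $e^b$ differs from $\theta'$. This contradicts (R2) for $e^b$.

**Step 3: decoding.** Fix a player. For $a\in A$, let $H(a)$ be the set of her final histories in regular plays with profile $a$. These finitely many sets are analytic, being Borel images of Borel sets. They are pairwise disjoint by Step 2.

Lusin's separation theorem [7, Theorem 14.7] says that two disjoint analytic subsets of a standard Borel space are separated by a Borel set. There is thus a Borel decoding rule equal to $a$ on each $H(a)$. By Step 1 it is almost surely correct under every $k$-deviation. ∎

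## Appendix C. Proof of Lemma 3

Call a pair $(x,y)$ *reducible* if some $z\in X\setminus\{x,y\}$ satisfies $d(x,z)+d(z,y)\le d(x,y)$. We first show that (1) for $(x,z)$ and $(z,y)$ then implies (1) for $(x,y)$.

Let $\tau>d(x,y)$ and $b=w(y,\tau)$. Take an $F^b$-chain from $(z,\tau-d(z,y))$ to $(y,\tau)$, and let $t_0$ be its first stage. Then $w(z,t_0)=b$ and $t_0>d(x,z)$. So there is an $F^b$-chain from $(x,t_0-d(x,z))$ to $(z,t_0)$. The concatenation of the two chains starts no earlier than $\tau-d(x,y)$, as required.

Both smaller pairs have deadlines strictly below $d(x,y)$. By induction on the deadline, it is enough to check (1) for irreducible pairs.

Let $(x,y)$ be irreducible, and let $x,p_1,\dots,p_{d-1},y$ be a path through $W$ of length $d=d(x,y)$. Since the path is shortest, each vertex of $W\cup\{x,y\}$ is adjacent to at most three of the $p_i$. If another vertex $z\in X$ is adjacent to $p_i$ and $p_j$ with $i<j$, then
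$$d<d(x,z)+d(z,y)\le(i+1)+(d-j+1),$$
so $j=i+1$. Thus every vertex of $G$ is adjacent to at most three of the $p_i$.

Summing the degrees of the $p_i$ gives $2k(d-1)\le3n$, so $d\le q$. Each instance of (1) for an irreducible pair therefore involves at most $q+1$ consecutive stages. This proves sufficiency. Necessity holds because restrictions of cover-ups are cover-ups. ∎

## Appendix D. Proof of Lemma 4

Consider a run of length $T\ge4$. By (i) and (2), the sequence $\kappa_1\oplus\kappa_2$ has period 2 and changes value after 3 steps. It therefore changes at every step, so exactly one of $\kappa_1,\kappa_2$ changes at each step. As both are slow, they take turns. The pair $(\kappa_1,\kappa_2)$ thus moves around the cycle $00,10,11,01$ in a fixed direction.

Suppose that $u_i$ changes at a step where $\kappa_1$ does not. At an adjacent step, $\kappa_1$ changes and $u_i$, being slow, does not. Then $u_i'=u_i\oplus\kappa_1$ changes at both steps, which is impossible. So $U$ changes only when $\kappa_1$ does. Likewise $V$ changes only when $\kappa_2$ does.

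Let $t$ and $t+4$ be consecutive visits to $00$. At the three stages between them we have $U=V$ by (iii). This common value is constant, because each step leaves one of $U,V$ unchanged.

If the direction is $00,10,11,01$, the first of the four steps preserves $V$ and the last preserves $U$. Hence $U(t+4)=V(t)$. In the opposite direction we get $V(t+4)=U(t)$. By (iii), the pairs $(U,V)$ at the visits to $00$ are thus the successive arcs of a walk, read forwards or backwards. There are at least $\lfloor T/4\rfloor$ visits, so $T\le4\ell(\Phi)+3$.

Conversely, let $g_0,\dots,g_j$ be a walk. For $i=1,\dots,j$, use the following four assignments in order.

| $(\kappa_1,\kappa_2)$ | $01$ | $00$ | $10$ | $11$ |
|---|---|---|---|---|
| $U$ | $g_{i-1}$ | $g_{i-1}$ | $g_i$ | $g_i$ |
| $V$ | $g_{i-1}$ | $g_i$ | $g_i$ | $g_i$ |

Let $\mu_1,\mu_2,\mu_3$ change in rotation, one at each step, starting from values that satisfy the parity condition in (i). That condition then persists, because both of its sides change at every step. Define the remaining variables by (i) and (ii).

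The variables $u_i,u_i'$ change only with $\kappa_1$, and $v_i,v_i'$ only with $\kappa_2$. All variables are therefore slow. Since $\Psi$ and (2) hold, this is a run of length $4j$. ∎

## Appendix E. Proof of Lemma 5

**Step 1: the regions.** Delete a set $Y$ of at most $2k$ vertices. Both cliques $K$ and $O$ retain a vertex, and every other remaining vertex is adjacent to all of one of them. If the remaining graph is disconnected, then for every block $B$ the set $Y$ contains either $B$ or all its $|B|+1$ connectors. The block sizes sum to $2k$, so this forces $Y=X$.

Hence $G_\Phi$ is $2k$-connected and its regions are $W_\Phi$ and $O$. All deadlines through $O$ equal 2. By (A), there is no chain from $(\mu_1,1)$ to $(\nu_1,3)$, so $\Lambda(O)=2$. It remains to study $W_\Phi$, whose deadlines are given by (3).

For a schedule $w$, put
$$\hat w(x,t)=w(x,t)\oplus(t\bmod2).$$
The sequence $\hat w(x,\cdot)$ is slow if and only if $w(x,\cdot)$ takes both values in every three consecutive stages.

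**Step 2: a cover-up gives a run.** Let $w$ be a cover-up of length $T\ge7$.

*Slowness.* Let $x$ be a vertex other than a relay, let $5\le\tau\le T$, and let $b\in\{0,1\}$. By (C), some $y\in F^b_\tau$ is neither equal nor adjacent to $x$. The chain required by (1) has at least two links, and $d(x,y)\le4$. So $w(x,t)=b$ for some $t\in\{\tau-4,\tau-3,\tau-2\}$. Thus $\hat w(x,\cdot)$ is slow on stages $1,\dots,T-2$.

*Blocks.* Distinct vertices $x,y$ of one block have deadline 2 and are not adjacent. A chain from $(x,t)$ to $(y,t+2)$ must use exactly two links, at stages $t$ and $t+1$. Hence, for $1\le t\le T-2$,
$$\hat w(x,t)=\hat w(y,t+2)\ne\hat w(z,t+1)\quad\text{for some common neighbor } z\in X. \tag{4}$$

Since $|P|\ge3$, the equalities in (4) imply that all vertices of $P$ share one sequence $\hat w$, and that it has period 2. Being slow on at least three stages, this sequence is constant. The same holds for $Q$.

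The two constants differ, because $|P|+|Q|>k$ and each value is taken exactly $k$ times at each stage. Replacing $w$ by $1-w$ if necessary, assume that $\hat w=0$ on $P$ and $\hat w=1$ on $Q$.

*Clauses.* Apply (4) and (A) to the guard pairs. At each stage $2,\dots,T-1$, every clause has a literal with $\hat w=1$. This includes the clauses $z\vee\bar z$. The guards of type $Q$ show that one of $z,\bar z$ has $\hat w=0$. So $z$ and $\bar z$ have opposite values, and $z\mapsto\hat w(z,t)$ is a satisfying assignment of $\Psi$.

*Condition (2).* Equation (4) for the block $\{\kappa_j,\bar\kappa_j\}$ gives $\kappa_j(t+2)\ne\kappa_j(t)$. By (A), a chain from $(\mu_j,t)$ to $(\nu_j,t+3)$ needs three links, so it starts at stage $t$. Hence $w(\mu_j,t)=w(\nu_j,t+3)$, and the corresponding values of $\hat w$ differ. Together with $\nu_j=\mu_j$, this gives $\mu_j(t+3)\ne\mu_j(t)$.

Stages $2,\dots,T-2$ therefore form a run. By Lemma 4, $T\le4\ell(\Phi)+6$. This inequality is trivial for $T\le6$.

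**Step 3: a run gives a cover-up of the same length.** Let $\hat w$ give each literal its value in the run. Put $\hat w=0$ on $P$ and $\hat w=1$ on $Q$. Give the two members of each relay pair the constant values $\hat w=0$ and $\hat w=1$.

This defines a schedule, since literals and relays come in opposite pairs and $|P|=|Q|$. Every sequence $\hat w(x,\cdot)$ is slow. At each stage, each relay pair has one member in $F_t^0$ and one in $F_t^1$.

Fix distinct $x,y\in X$ and $\tau>d(x,y)$, and let $b=w(y,\tau)$. We verify (1) in each case of (3).

- *Deadline 4.* The pair is not special. By slowness, $x\in F_t^b$ for some $t\in\{\tau-4,\tau-3,\tau-2\}$. By (B), some relay in $F^b_{\tau-1}$ is adjacent to both $x$ and $y$. This gives the chain.

- *Deadline 3.* Here $\{x,y\}=\{\mu_j,\nu_j\}$, so (i) and (2) give $x\in F^b_{\tau-3}$. Choose a relay in $F^b_{\tau-2}$ adjacent to $x$, and a relay in $F^b_{\tau-1}$ adjacent to $y$. They are distinct by (A), and distinct relays are adjacent. This gives the chain.

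- *Deadline 2.* The values on $P$ and $Q$, or (2) for the blocks $\{\kappa_j,\bar\kappa_j\}$, give $x\in F^b_{\tau-2}$. We need a common neighbor $z\in X$ with $\hat w(z,\tau-1)\ne\hat w(y,\tau)$. For a guard pair of type $P$, take a true literal of its clause. For a guard pair of type $Q$, take the false one of its two literals. For any other pair, take a relay given by (B).

So $w$ is a cover-up. By Lemma 4, $\Lambda(W_\Phi)\ge4\ell(\Phi)$, which completes the proof. ∎
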